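\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\title{A Faber--Manteuffel theorem for second-order Krylov subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SOAR and TOAR procedures store the whole orthonormal basis of the
second-order Krylov subspace of two $n\times n$ matrices $A,B$. We determine
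when a short recurrence can generate this basis. We work in exact arithmetic,
without deflation, and admit every recurrence that evaluates $Ax+By$ once per
step. Let $\rho$ measure the rank by which $A$ and $B$ differ from affine
functions of one Hermitian or unitary matrix. We construct a recurrence with
$2\rho+4$ vectors. Conversely, for almost every pair of starting vectors, a
recurrence of length $k$ needs at least
$\min\{k,\rho+1,\sqrt n\}/(1300\kappa^2)$ vectors, where $\kappa$ is the
largest geometric multiplicity of an eigenvalue of the quadratic problem. For
large symmetric mechanical systems with bounded $\kappa$, in the energy inner
product, this means that a second-order Lanczos method for general starting
pairs exists exactly when the mass, damping and stiffness matrices are linearly
dependent up to bounded rank.

\medskip\noindent
\emph{Keywords:} Second-order Krylov subspace, Two-level orthogonal Arnoldi
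procedure, Short recurrences, Proportional damping, Model order reduction.
\end{abstract}

\section{Introduction}

Projection onto a second-order Krylov subspace is a standard way to solve large
quadratic eigenvalue problems and to reduce second-order dynamical systems. An
orthonormal basis is computed by the second-order Arnoldi (SOAR) procedure
\cite{soar} or by the two-level orthogonal Arnoldi (TOAR) procedure, whose
stability is analysed in \cite{lsb,mp}. In $k$ steps both procedures store about
$k$ vectors of length $n$ and spend $O(nk^2)$ operations on orthogonalization.
Their symmetric variant \cite{cr} also keeps the whole basis. For linear
symmetric problems, the Lanczos method avoids both costs.

The I-TOAR procedure of Ravibabu \cite{ravi} tries to simplify TOAR. It requires
one coefficient block of the compact Arnoldi decomposition to have orthogonal
columns, so that the other block becomes diagonal. The matrix $B$ would then act
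on a single basis vector in each step. We shall see in Lemma~\ref{lem:itoar}
that this requirement fails for almost all starting vectors. However, it raises
a basic question. For which pairs $(A,B)$ can \emph{any} choice of the vectors
fed to $A$ and $B$ produce the orthonormal basis by a short recurrence?

For one matrix and truncated Arnoldi recurrences, the answer is the theorem of
Faber and Manteuffel \cite{fm}; see also \cite{ls}. Recurrences with auxiliary
vectors are known for unitary matrices \cite{gragg}, and for low-rank
perturbations of Hermitian, unitary and related matrices \cite{bm,br,bmv}. For
quadratic problems we know only of sufficient conditions. With proportional
damping, the subspace used in model reduction is an ordinary Krylov subspace
\cite{bg}. Li and Ye \cite{ly} exploit a low-rank linear combination of the
coefficients in an Arnoldi-type process that builds a different subspace. The
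theory for one matrix does not answer the question, because the basis to be
orthogonalized is not a Krylov basis of the linearization, and because $A$ and
$B$ may be applied to unrelated vectors.

This paper answers the question for recurrences that evaluate $Ax+By$ once per
step, as SOAR and TOAR do. In shift-and-invert computations, this is one linear
solve per step. Let $s_k$ be the least number of stored vectors that suffices
for $k$ steps without deflation, for a set of starting pairs that is not a null
set. We prove that
\begin{equation}\label{eq:main}
\frac{\min\{k,\ \rho+1,\ \sqrt n\}}{1300\,\kappa^2}\ \le\ s_k\ \le\
\min\{k+1,\ 2\rho+4\}.
\end{equation}
Here $\kappa$ is the largest geometric multiplicity of an eigenvalue, and $\rho$
measures the rank by which $A$ and $B$ differ from affine functions of one
Hermitian or unitary matrix. Thus, for simple eigenvalues and $n\ge k^2$, the
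optimal memory is $\min\{k,\rho+1\}$ up to an absolute constant. For a symmetric
mechanical system in its energy inner product, $\rho$ is the least rank of a
nontrivial combination of the mass, damping and stiffness matrices.

We also prove that, for bounded $\kappa$ and large $n$, a short recurrence for
general starting pairs cannot be obtained by truncating SOAR or TOAR, even with
proportional damping. One has to apply $[A~B]$ to vectors outside the Krylov
subspace of the linearization. For the one-vector start of model reduction, the
upper bound holds as it stands. The lower bound, less one, holds after an
arbitrarily small change of the starting vector and an arbitrarily small
rank-one change of $A$. All results concern exact arithmetic, and we have not
optimized the constants.

Section 2 recalls SOAR and TOAR and defines the recurrences. Section 3 derives
the new recurrence, and Section 4 gives its implementation. Section 5 proves the
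lower bound. Section 6 contains examples, and Section 7 concludes.

\section{SOAR and TOAR methods}

Let $A,B\in\C^{n\times n}$ and $r_{-1},r_0\in\C^n$. Put
$r_j=Ar_{j-1}+Br_{j-2}$ for $j\ge1$. The second-order Krylov subspaces are
\[
G_j=G_j(A,B;r_{-1},r_0)=\spn\{r_{-1},r_0,\dots,r_{j-1}\},\qquad j\ge0 .
\]
Define
\[
L=\begin{bmatrix}A&B\\ I&0\end{bmatrix},\qquad
v=\begin{bmatrix}r_0\\ r_{-1}\end{bmatrix},\qquad E=[\,0~~I\,],
\]
so that $EL=[\,I~~0\,]$ and $EL^2=[\,A~~B\,]$. We call $v$ the \emph{start}.
Let $P_j$ be the space of complex polynomials in $z$ of degree at most $j$, with
$P_{-1}=\{0\}$, and write
\[
Rp=E\,p(L)\,v .
\]
Then $R(z^j)=r_{j-1}$, $G_j=RP_j$, and
\begin{equation}\label{eq:rec}
R(z^2p)=A\,R(zp)+B\,Rp\qquad\text{for every polynomial }p .
\end{equation}

A start is \emph{$k$-regular} if $\dim G_k=k+1$, that is, if no deflation
occurs. Then $R$ is injective on $P_k$, and there are orthonormal vectors
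$q_0,\dots,q_k$ with $G_j=\spn\{q_0,\dots,q_j\}$. If one start is $k$-regular,
so are all starts outside a proper algebraic set. Model reduction uses
$G_{k+1}(A,B;0,r)=G_k(A,B;r,Ar)$. We therefore call $(r_{-1},r_0)=(r,Ar)$ a
\emph{one-vector start}.

Let $\kappa=\max_\lambda\dim\ker(L-\lambda I)$. For a nonzero polynomial $p$,
\begin{equation}\label{eq:kappa}
\text{multiplication by $p(L)$ or $p(L^*)$ lowers a rank by at most
$\kappa\deg p$.}
\end{equation}

Each step of SOAR or TOAR evaluates $Ax+By$, where
$\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]$ lies in the Krylov
subspace $K_k(L,v)=\{p(L)v:p\in P_{k-1}\}$. The result is orthogonalized against
all earlier $q_j$. TOAR represents the Arnoldi basis of $K_k(L,v)$ as
$\left[\begin{smallmatrix}Q_kU_{k,1}\\Q_kU_{k,2}\end{smallmatrix}\right]$, where
$Q_k=[q_0,\dots,q_k]$. I-TOAR \cite{ravi} requires in addition that $U_{k,1}$
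have orthogonal columns.

\begin{lem}\label{lem:itoar}
For every pair $(A,B)$, the starts for which the first two columns of $U_{k,1}$
are orthogonal form a null set.
\end{lem}

\begin{proof}
The first two Arnoldi vectors are nonzero multiples of $v$ and $Lv-cv$, for some
scalar $c$. If their upper halves are orthogonal, so are their lower halves.
Eliminating $c$ gives
\[
\|r_{-1}\|^2\,r_0^*(Ar_0+Br_{-1})=\|r_0\|^2\,r_{-1}^*r_0 .
\]
The right side has degree one in $r_{-1}$, and the left side has no term of that
degree. So this is a nontrivial polynomial equation in the real and imaginary
parts of $v$.
\end{proof}

Hence we prescribe no pattern for the coefficients and restrict only the memory.

\begin{defn}\label{def:rec}
An \emph{$s$-vector recurrence of length $k$} for a $k$-regular start consists
of subspaces $\cX_0,\dots,\cX_k\subseteq\C^n$ of dimension at most $s$, and
vectors $x_j,y_j\in\cX_j$, such that
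\[
q_j\in\cX_j\quad(0\le j\le k),\qquad
\cX_{j+1}\subseteq\cX_j+\spn\{Ax_j+By_j\}\quad(0\le j<k).
\]
We write $s_k(A,B)$ for the least $s$ such that the starts having such a
recurrence do not form a null set.
\end{defn}

The space $\cX_j$ is the span of the stored vectors. The initial memory $\cX_0$
may contain arbitrary auxiliary vectors. These vectors and all scalar
coefficients may depend on $A$, $B$ and $v$ in any way.

\begin{defn}\label{def:rho}
The number $\rho=\rho(A,B)$ is the least dimension of a subspace
$\cU\subseteq\C^n$ for which
\begin{equation}\label{eq:dec}
A=a_1X+a_0I+A',\qquad B=b_1X+b_0I+B',
\end{equation}
where $a_i,b_i\in\C$, the matrix $X$ is Hermitian or unitary, and the ranges of
$A'$, $B'$, $A'^*$ and $B'^*$ lie in $\cU$.
\end{defn}

\begin{lem}\label{lem:herm}
If $A$ and $B$ are Hermitian, then $\rho$ is the least rank of
$c_0I+c_1A+c_2B$ over all real $(c_0,c_1,c_2)\neq0$.
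\end{lem}

\begin{proof}
The least rank is attained with $(c_1,c_2)\ne0$. Solving for $A$ or $B$, and
taking the other matrix as $X$, shows that $\rho$ is at most this rank.
Conversely, eliminating $X$ from \eqref{eq:dec} gives a complex combination
$T=c_0I+c_1A+c_2B$, with $c_1=1$ or $c_2=1$, such that $T$ and $T^*$ have range
in $\cU$. Then $T+T^*$ is a nontrivial real combination of rank at most $\rho$.
\end{proof}

\section{A short recurrence method}

Fix a decomposition \eqref{eq:dec} with $\dim\cU=\rho$. We may assume
$(a_1,b_1)\ne0$, since otherwise we can take $X=0$ and $a_1=1$. Put
\begin{equation}\label{eq:lm}
\ell(z)=a_1z+b_1,\qquad m(z)=z^2-a_0z-b_0 .
\end{equation}
Then
\begin{equation}\label{eq:Elm}
E\ell(L)=[\,a_1I~~b_1I\,],\qquad Em(L)=X\,E\ell(L)+[\,A'~~B'\,].
\end{equation}
Applying the second identity to $\eta(L)v$ gives
\begin{equation}\label{eq:Rlm}
R(m\eta)=X\,R(\ell\eta)+\nu(\eta),\qquad \nu(\eta):=A'R(z\eta)+B'R\eta .
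\end{equation}
The identities \eqref{eq:Elm} and \eqref{eq:Rlm} use no property of $X$.

We now identify the part of $G_j$ that may be forgotten. Let the start be
$j$-regular, $j\ge1$. Put $f=\ell$ if $X$ is Hermitian, and $f=m$ otherwise.
Define $\cT_j=R(\ell P_{j-2})\subseteq G_{j-1}$ and
\begin{equation}\label{eq:I}
\cI_j=\{R(f\eta):\ \eta\in P_{j-2},\ \ m\eta\in\ell P_{j-2},\ \ \nu(\eta)=0,\ \
R(f\eta)\perp\cU\}.
\end{equation}
Let $\cX_j=G_j\ominus\cI_j$ be the orthogonal complement of $\cI_j$ in $G_j$.

\begin{lem}\label{lem:I}
We have $\cI_j\subseteq\cT_j$, $X^*\cI_j\subseteq\cT_j$, $q_j\in\cX_j$ and
$\dim\cX_j\le2\rho+4$. If the start is $(j+1)$-regular, then
$\cX_{j+1}\subseteq\cX_j+\spn\{q_{j+1}\}$.
\end{lem}

\begin{proof}
For $\eta$ as in \eqref{eq:I}, both $R(\ell\eta)$ and $R(m\eta)=XR(\ell\eta)$
lie in $\cT_j$. If $X$ is Hermitian, $X^*$ maps the first vector to the second.
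If $X$ is unitary, $X^*$ maps the second to the first. This proves the first two
claims, and the third follows from $\cI_j\subseteq G_{j-1}$.

The space $\ell P_{j-2}$ has codimension two in $P_j$, and $\nu(\eta)\in\cU$. So
\eqref{eq:I} imposes at most $2+2\rho$ linear conditions on $P_{j-2}$, which has
dimension $j-1$. As $\dim G_j=j+1$, we get $\dim\cX_j\le2\rho+4$. The last claim
follows from $\cI_j\subseteq\cI_{j+1}$.
\end{proof}

The next lemma shows that $q_{j+1}$ can be obtained from $\cX_j$ alone.

\begin{lem}\label{lem:step}
Let $\eta$ be the monic polynomial of degree $j-1$ with
$R(\ell\eta)\perp\cT_j$. Write
\[
R(z\eta)=x+x',\qquad R\eta=y+y',\qquad x,y\in\cX_j,\quad x',y'\in\cI_j .
\]
Then $w=Ax+By$ satisfies
\begin{equation}\label{eq:w}
w=R(z^2\eta)-a_0x'-b_0y',\qquad w\perp\cI_j .
\end{equation}
Consequently, orthogonalizing $w$ against $\cX_j$ gives a nonzero multiple of
$q_{j+1}$ if the start is $(j+1)$-regular, and gives zero otherwise.
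\end{lem}

\begin{proof}
The vector $a_1x'+b_1y'$ is the projection of $R(\ell\eta)$ onto
$\cI_j\subseteq\cT_j$, so it is zero. Also $A'x'=B'y'=0$, because
$\cI_j\perp\cU$. Hence $Ax'+By'=a_0x'+b_0y'$, and \eqref{eq:rec} gives the first
relation. Next,
\[
w=X\,R(\ell\eta)+(a_0x+b_0y)+(A'x+B'y).
\]
The first term is orthogonal to $\cI_j$ because $X^*\cI_j\subseteq\cT_j$. The
second lies in $\cX_j$ and the third in $\cU$. So $w\perp\cI_j$. Thus the
projections of $w$ onto $\cX_j$ and $G_j$ agree, and
$G_{j+1}=G_j+\spn\{w\}$ by the first relation.
\end{proof}

\section{Implementation}

We first show that the coefficients in Lemma~\ref{lem:step} are available from
small matrices. Then we state the algorithm.

\subsection{Matrices in two successive iterations}

Let the columns of $U$ be an orthonormal basis of $\cU$. Then $A'=U\hat AU^*$
and $B'=U\hat BU^*$ with $\hat A,\hat B$ of order $\rho$. Write $\vec p$ for the
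coefficient vector of a polynomial $p$. We keep an orthonormal basis $S_j$ of
$\cX_j$, and small matrices $C_j$, $Y_j$, $Z_j$ defined by
\[
Rp=Q_jC_j\vec p\quad(p\in P_j),\qquad S_j=Q_jY_j,\qquad Z_j=U^*Q_j .
\]
The matrix $Q_j$ is not stored. The triangular matrix $C_j$ determines the
polynomial $\eta$ of Lemma~\ref{lem:step}. Together with $Z_j$, $\hat A$ and
$\hat B$, it determines all conditions in \eqref{eq:I}, and hence the
coordinates of $\cI_j$.

If $w=S_jc+\beta q_{j+1}$, then \eqref{eq:w} reads
\begin{equation}\label{eq:C}
C_{j+1}\,\overrightarrow{z^2\eta}=
\begin{bmatrix}
Y_jc+(I-Y_jY_j^*)\,C_j\,\overrightarrow{(a_0z+b_0)\eta}\\ \beta
\end{bmatrix}.
\end{equation}
Since $z^2\eta$ is monic of degree $j+1$, this gives the last column of
$C_{j+1}$.

\subsection{The algorithm}

\noindent\textbf{Algorithm 1} (second-order Lanczos procedure).
\begin{enumerate}
\item Compute the QR decomposition $[r_{-1}~r_0]=[q_0~q_1]C_1$. Set
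$S_1=[q_0~q_1]$, $Y_1=I$ and $Z_1=U^*S_1$.
\item For $j=1,\dots,k-1$:
\begin{enumerate}
\item Find the polynomial $\eta$ of Lemma~\ref{lem:step} from $C_j$.
\item Form $x=S_j(Y_j^*C_j\overrightarrow{z\eta})$,
$y=S_j(Y_j^*C_j\vec\eta\,)$ and $w=Ax+By$.
\item Set $c=S_j^*w$ and $\beta=\|w-S_jc\|$. If $\beta=0$, stop (deflation).
Otherwise output $q_{j+1}=(w-S_jc)/\beta$.
\item Obtain $C_{j+1}$ from \eqref{eq:C}, and set $Z_{j+1}=[Z_j~~U^*q_{j+1}]$.
\item Compute the coordinates of $\cI_{j+1}\ominus\cI_j$. Remove these
directions from $[S_j~q_{j+1}]$ and $\operatorname{diag}(Y_j,1)$, using one
Householder reflection from the right and one column deletion per direction.
The results are $S_{j+1}$ and $Y_{j+1}$.
\end{enumerate}
\end{enumerate}

\begin{thm}\label{thm:upper}
Let a decomposition as in Definition~\ref{def:rho} be given. For every
$k$-regular start, Algorithm~1 in exact arithmetic is a $(2\rho+4)$-vector
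recurrence of length $k$. It uses $k-1$ evaluations of $Ax+By$, and
$O((\rho+1)nk)$ further operations on vectors of length $n$. The remaining work
is polynomial in $k$ and $\rho$ and is independent of $n$.
\end{thm}

\begin{proof}
Take $\cX_0=\cX_1=G_1$ and $x_0=y_0=0$. Lemmas~\ref{lem:I} and~\ref{lem:step}
then verify Definition~\ref{def:rec}. Apart from the evaluation of $Ax+By$, the
long vector operations in (b)--(d) cost $O((\rho+1)n)$. Each reflection in (e)
has the same cost, and there are $\dim\cI_k\le k$ reflections in total.
\end{proof}

Besides $S_j$ and a fixed number of work vectors, the algorithm needs the $\rho$
columns of $U$. They are part of the data and enter only through inner products.

\section{Lower bound analysis}

The proof has three stages. First we show that a short recurrence must leave the
Krylov subspace of $L$. This gives an extra relation, which forces a combination
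of $I$, $A$ and $B$ to have low rank. Finally we show that the one remaining
matrix is close in rank to an affine function of a Hermitian or unitary matrix.

We treat two settings together. In the \emph{complex case}, $A$ and $B$ are
arbitrary and the starts range over $\C^{2n}$. In the \emph{real case}, $A$ and
$B$ are real, $L$ has $2n$ distinct eigenvalues, and the starts range over
$\mathbb R^{2n}$. Null sets refer to the corresponding Lebesgue measure. In both
cases, a polynomial in $v$ that vanishes on a non-null set of starts vanishes on
$\C^{2n}$.

The memory bound is used only through the following lemma.

\begin{lem}\label{lem:mem}
Suppose that $v$ has an $s$-vector recurrence of length $k$. Let
$0\le h<i\le k$ and $a_0,b_0\in\C$. There is a linear space $\cS$ of triples
$(\xi,\eta,\theta)\in P_i^3$, with $\dim\cS\ge i-h-4s$, in which $\theta$
determines the triple and
\[
R\xi,\ R\eta,\ R\theta\perp G_h,\qquad
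R\theta=(A-a_0I)R\xi+(B-b_0I)R\eta .
\]
Each pair $(R\xi,R\eta)$ is a linear combination of the pairs $(x_j,y_j)$.
\end{lem}

\begin{proof}
Put $w_j=(A-a_0I)x_j+(B-b_0I)y_j$, so that
$\cX_{j+1}\subseteq\cX_j+\spn\{w_j\}$. Let $d=i-h$ and
\[
\cV=\cX_h+\spn\{w_h,\dots,w_{i-1}\},\qquad \cY=G_i\ominus G_h .
\]
The space $\cV$ contains $\cX_h,\dots,\cX_i$, and hence $\cY$. Since
$\dim\cY=d$ and $\dim\cV\le d+s$, we have $\dim(\cV/\cY)\le s$.

For $c\in\C^d$, put $(x,y,w)=\sum_{j=h}^{i-1}c_j(x_j,y_j,w_j)\in\cV^3$. The
requirement $x,y,w\in\cY$ imposes at most $3s$ conditions on $c$. The map
$c\mapsto w$ has rank at least $\dim\cV-s\ge d-s$, so its kernel has dimension
at most $s$. Hence there is a space of vectors $c$, of dimension at least
$d-4s$, on which $x,y,w\in\cY$ and $c\mapsto w$ is injective. Now write
$(x,y,w)=(R\xi,R\eta,R\theta)$.
\end{proof}

The next lemma is a standard fact about locally linearly dependent operators;
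see \cite{am,bs}. We include its proof.

\begin{lem}\label{lem:lld}
Let the matrix $T_c$ depend linearly on $c\in\C^d$. Suppose that for every $v$
there is $c\ne0$ with $T_cv=0$. Then, for every $v_0$ outside a proper algebraic
set, $T_cv_0=0$ implies $\rank T_c<d$.
\end{lem}

\begin{proof}
Let $Z(v)$ be the map $c\mapsto T_cv$. Its maximal rank is less than $d$, and is
attained at every $v_0$ outside a proper algebraic set. Let $T_cv_0=0$. Then
$T_cv=Z(v_0+\varepsilon v)c/\varepsilon$ for all $v$ and $\varepsilon\ne0$. If
$T_cv$ were outside $\range Z(v_0)$, the rank of $Z(v_0+\varepsilon v)$ would
exceed that of $Z(v_0)$ for small $\varepsilon$. So
$\range T_c\subseteq\range Z(v_0)$.
\end{proof}

We shall use displacement operators in the sense of \cite{ks}. Let $F$ be $L$ or
$L^*$. For $\varphi(u,z)=\sum\varphi_{ij}u^iz^j$ and a matrix $T$ of order $2n$,
put
\[
\varphi[T]=\sum\varphi_{ij}F^iTL^j .
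\]
Then $(\varphi\psi)[T]=\varphi[\psi[T]]$. Let $W=E^*E$. Whenever $T=W$, we take
$F=L^*$.

\begin{lem}\label{lem:disp}
Let $d\ge1$.

(a) Let $\varphi,\psi\ne0$ have degree at most $d$ in each variable, and let
$\gamma$ be their greatest common divisor. If $\varphi[T]$ and $\psi[T]$ have
rank at most $\tau$, then $\rank\gamma[T]\le2(d+1)\tau+2\kappa d^2$.

(b) If $\gamma\ne0$, $\deg_u\gamma\le d$ and $\deg_z\gamma\le1$, then
$\rank\gamma[W]\ge n-\kappa d$.
\end{lem}

\begin{proof}
(a) There are polynomials $c_1,c_2$ of degree at most $d$ in $z$, and a nonzero
polynomial $\chi(u)$ of degree at most $2d^2$, with
$c_1\varphi+c_2\psi=\chi\gamma$. Indeed, if $\varphi/\gamma$ or $\psi/\gamma$
does not involve $z$, take it as $\chi$. Otherwise take their resultant with
respect to $z$. Expanding $c_1$ and $c_2$ in powers of $z$ writes
$\chi(F)\gamma[T]$ as a sum of $2(d+1)$ matrices of rank at most $\tau$. Now use
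\eqref{eq:kappa}.

(b) For $\gamma=p_0(u)+p_1(u)z$ we have
$\gamma[W]=[\,p_1(L^*)E^*~~~p_0(L^*)E^*\,]$. By \eqref{eq:kappa}, one of the two
blocks has rank at least $n-\kappa d$.
\end{proof}

The following lemma turns an excess of orthogonality into a displacement
equation for $W$.

\begin{lem}\label{lem:orth}
Let $f_1,f_2$ be fixed polynomials, $h\ge1$ and $g=4h+3$. Suppose that, for a
non-null set of starts,
\begin{equation}\label{eq:excess}
\dim\{\omega\in P_g:\ R(f_1\omega)\perp G_h,\ R(f_2\omega)\perp G_h\}\ \ge\
g-2h .
\end{equation}
Then there are $p_1,p_2\in P_h$, not both zero, such that
$\varphi=p_1(u)f_1(z)+p_2(u)f_2(z)$ satisfies
\[
\rank\varphi[W]\le(\kappa+1)(2h+1).
\]
\end{lem}

\begin{proof}
For $p=(p_1,p_2)\in P_h^2$, put $T_p=p_1(L^*)Wf_1(L)+p_2(L^*)Wf_2(L)$. The space
in \eqref{eq:excess} is defined by the $2h+2$ conditions
$v^*(L^*)^jWf_i(L)\omega(L)v=0$, with $0\le j\le h$ and $i=1,2$. Its codimension
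is at most $2h+1$, so these conditions are dependent. Thus there is $p\ne0$,
depending on $v$, with
\begin{equation}\label{eq:dep}
v^*T_p\,\omega(L)v=0\qquad\text{for all }\omega\in P_g .
\end{equation}
The existence of such a $p$ is expressed by the vanishing of minors.

\emph{Complex case.} The minors are polynomials in $\bar v$ and $v$ that vanish
on a non-null set. So they vanish identically, even when $\bar v$ is replaced by
an independent vector $y$. Fix $y$, and let $K_p$ be the matrix with rows
$y^TT_pL^i$, $0\le i\le g$. For every $v$ there is $p\neq0$ with $K_pv=0$. By
Lemma~\ref{lem:lld}, some $p\ne0$ has $\rank K_p\le2h+1$. Therefore
\begin{equation}\label{eq:chi}
y^TT_p\,\chi(L)=0,
\end{equation}
where $\chi$ is the minimal polynomial of the row $y^TT_p$ under $L$, and
$\deg\chi\le2h+1$. As $\chi$ divides the characteristic polynomial of $L$, only
finitely many $\chi$ can occur. For each of them, the vectors $y$ for which
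\eqref{eq:chi} has a solution $p\ne0$ form an algebraic set. These sets cover
$\C^{2n}$, so one of them equals $\C^{2n}$. For that $\chi$,
Lemma~\ref{lem:lld} gives $p\neq0$ with $\rank(T_p\chi(L))\le2h+1$. Now use
\eqref{eq:kappa}.

\emph{Real case.} Here $v^*=v^T$. So \eqref{eq:dep}, with $v^T$ in place of
$v^*$, has a solution $p\ne0$ for every $v\in\C^{2n}$. We claim that
$v^TT_p=0$ also has a solution $p\ne0$ for every $v$. Lemma~\ref{lem:lld} then
completes the proof.

Suppose that the claim is false. Let $V$ be an eigenvector matrix of $L$, and
write $v=Vc$. Consider the matrix with rows $v^TT_pV$, where $p$ runs through a
basis of $P_h^2$. One of its minors of order $2h+2$ is a nonzero form of degree
$2h+2$ in $c$. Choose a monomial of this form. Let $\Lambda$ consist of the
indices of its variables and the column indices of the minor. Then
$|\Lambda|\le4h+4=g+1$, and the minor is nonzero at some $c$ whose support is
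exactly $\Lambda$. Since the eigenvalues are distinct, the vectors $\omega(L)v$
with $\omega\in P_g$ include all columns of $V$ indexed by $\Lambda$. For this
$v$, the equations $v^TT_p\omega(L)v=0$ force $p=0$, which is a contradiction.
\end{proof}

From now on, $s\ge1$ and
\begin{equation}\label{eq:et}
e=16s+7,\qquad t=3\kappa e .
\end{equation}

\begin{lem}\label{lem:leave}
Let $k\ge e$ and $n>\kappa(20s+2)$. For every start outside a null set, and
every $s$-vector recurrence of length $k$ for it, the space $\cS$ of
Lemma~\ref{lem:mem} with $h=4s$, $i=e-2$ and $a_0=b_0=0$ contains a triple with
$\xi\ne z\eta$.
\end{lem}

\begin{proof}
Put $g=4h+3$, so that $i=g+2$. Suppose that $\xi=z\eta$ throughout $\cS$. Then
$R\theta=R(z^2\eta)$ by \eqref{eq:rec}, and $\theta=z^2\eta$ by regularity. So
$\eta$ lies in $P_g$ and determines the triple. As $\dim\cS\ge g+2-2h$, the
inequality \eqref{eq:excess} holds with $f_1=1$ and $f_2=z$. If this happened
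for a non-null set of starts, Lemmas~\ref{lem:orth} and~\ref{lem:disp}(b) would
give
\[
n\le\kappa h+(\kappa+1)(2h+1)\le\kappa(20s+2). \qedhere
\]
\end{proof}

\begin{cor}\label{cor:toar}
Let $k\ge16s+7$ and $n>\kappa(20s+2)$. For almost every start, there is no
$s$-vector recurrence of length $k$ in which all the vectors
$\left[\begin{smallmatrix}x_j\\y_j\end{smallmatrix}\right]$ lie in $K_k(L,v)$.
\end{cor}

\begin{proof}
In such a recurrence, every combination of the pairs $(x_j,y_j)$ has the form
$(R(zp),Rp)$ with $p\in P_{k-1}$. By regularity, $\xi=z\eta$ throughout $\cS$.
\end{proof}

The second stage uses an involution that exchanges the roles of the two roots of
the quadratic.

\begin{lem}\label{lem:line}
Let $k\ge e$ and $n>11\kappa e^2$. If a non-null set of starts has $s$-vector
recurrences of length $k$, then
\[
\rank(c_0I+c_1A-c_2B)\le t
\]
for some scalars $c_0,c_1,c_2$ with $(c_1,c_2)\ne0$.
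\end{lem}

\begin{proof}
By \eqref{eq:rec}, a triple from Lemma~\ref{lem:leave} satisfies
$A\,R(\xi-z\eta)=R(\theta-z^2\eta)$. So the equation
\[
\bigl(AE\pi(L)-E\tilde\pi(L)\bigr)v=0
\]
has a nonzero solution $(\pi,\tilde\pi)\in P_{e-1}\times P_e$ for a non-null set
of starts, and hence for every $v$. Apply Lemma~\ref{lem:lld} at an $e$-regular
$v_0$. It gives a nonzero pair for which
\[
N=AE\pi(L)-E\tilde\pi(L)
\]
satisfies $Nv_0=0$ and $\rank N\le2e$. Regularity shows that $\pi\ne0$. Divide
$\pi$ and $\tilde\pi$ by their greatest common divisor, and keep the notation.
By \eqref{eq:kappa}, we now have $\rank N\le2e+\kappa e\le t$. The polynomial
$\sigma=\tilde\pi-z\pi\in P_e$ is coprime to $\pi$.

Direct multiplication shows that
\[
J=\begin{bmatrix}-I&A\\0&I\end{bmatrix}\quad\text{satisfies}\quad
J^2=I,\qquad L+JLJ=\begin{bmatrix}A&0\\0&A\end{bmatrix}.
\]
Since $EL$ and $E$ select the two block rows, it follows that
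\[
\Delta:=JLJ\,\pi(L)-\sigma(L)=\begin{bmatrix}NL\\N\end{bmatrix},\qquad
\rank\Delta\le2t .
\]
Put $\varphi(u,z)=u\pi(z)-\sigma(z)$ and $\psi(u,z)=\varphi(z,u)$. With $F=L$,
\[
\varphi[J]=J\Delta,\qquad \psi[J]\,J\pi(L)=\pi(L)\Delta .
\]
By \eqref{eq:kappa}, both $\varphi[J]$ and $\psi[J]$ have rank at most $3t$. If
$\varphi$ and $\psi$ were coprime, Lemma~\ref{lem:disp}(a) would give
\[
2n=\rank J\le6(e+1)t+2\kappa e^2\le22\kappa e^2,
\]
contrary to the assumption. Now $\varphi$ is irreducible, because it is linear
in $u$ with coprime coefficients. So $\psi$ is a scalar multiple of $\varphi$.
Exchanging the variables twice shows that $\psi=\pm\varphi$. In particular,
$\varphi$ has degree one in each variable.

We have $E\varphi[J]=EJ\Delta=N$, and
\[
EJ=[\,0~~I\,],\quad ELJ=[\,-I~~A\,],\quad EJL=[\,I~~0\,],\quad
ELJL=[\,0~~{-B}\,].
\]
If $\psi=-\varphi$, then $\varphi=c(u-z)$ with $c\neq0$, and
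$N=c\,[\,-2I~~A\,]$ has rank $n>t$. This is impossible. Hence
$\varphi=c_2uz+c_1(u+z)+c_0$, and
\[
N=[\,0~~~c_0I+c_1A-c_2B\,].
\]
Finally, $(c_1,c_2)\ne0$ because $\pi=c_2z+c_1$.
\end{proof}

\begin{rem}\label{rem:ip}
The number $\kappa$ and the conclusion of Lemma~\ref{lem:line} are invariant
under a simultaneous similarity of $A$ and $B$. So the lemma holds for
orthogonality in any fixed inner product. This differs from the linear case,
where every diagonalizable matrix with real spectrum has a three-term recurrence
in a suitable inner product.
\end{rem}

\begin{lem}\label{lem:X}
Let $h=t+4s$, $k\ge4h+7$ and $n>15\kappa h^2$. If a non-null set of starts has
$s$-vector recurrences of length $k$, then $\rho\le6t+12\kappa h$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:line} applies. Take $X=A$ if $c_2\neq0$, and $X=B$ otherwise.
Then \eqref{eq:dec} holds with $(a_1,b_1)\ne0$, where one of $A',B'$ is zero and
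the other has rank at most $t$. At this point nothing is known about $X^*$.
Define $\ell$ and $m$ by \eqref{eq:lm}, and put $g=4h+3$.

\emph{Step 1: a displacement equation.} Take a start with a recurrence, and let
$\cS$ be the space of Lemma~\ref{lem:mem} for $h$, $i=g+2$ and the present
$a_0,b_0$. For a triple in $\cS$, put $\zeta=a_1\xi+b_1\eta$. Then
\[
R\theta-XR\zeta\in\range[\,A'~~B'\,].
\]
At most one linear condition ensures that $\zeta=\ell\omega$ for some
$\omega\in P_{g+2}$. By \eqref{eq:Rlm}, we then have
$R(\theta-m\omega)\in\range[\,A'~~B'\,]$. At most $t$ further conditions make
this vector zero. Since $\deg(\theta-m\omega)\le g+4\le k$, this means that
$\theta=m\omega$. So $\omega$ lies in $P_g$ and determines the triple, and
$R(\ell\omega)$ and $R(m\omega)$ are orthogonal to $G_h$. These $\omega$ form a
space of dimension at least
\[
(g+2-h-4s)-1-t=g+1-2h .
\]
Lemma~\ref{lem:orth} therefore applies with $f_1=\ell$ and $f_2=m$. Divide the
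resulting $p_1,p_2$ by their greatest common divisor. By \eqref{eq:kappa}, we
obtain coprime $p_1,p_2\in P_h$ with
\[
\varphi=p_1(u)\ell(z)+p_2(u)m(z),\qquad
\rank\varphi[W]\le(\kappa+1)(2h+1)+\kappa h\le\tau:=6\kappa h .
\]
Here $\varphi\ne0$, because $\ell$ and $m$ are linearly independent.

\emph{Step 2: symmetry of $\varphi$.} Put
$\varphi^*(u,z)=\sum\bar\varphi_{ij}u^jz^i$, so that
$\varphi^*[W]=\varphi[W]^*$. Let $\gamma$ be the greatest common divisor of
$\varphi$ and $\varphi^*$. If $\deg_z\gamma\le1$, the two parts of
Lemma~\ref{lem:disp} give
\[
n\le\kappa h+2(h+1)\tau+2\kappa h^2\le15\kappa h^2,
\]
contrary to the assumption. So $\deg_z\gamma=2$, and $\varphi/\gamma$ depends
only on $u$. It divides $p_1$ and $p_2$, and is therefore constant. Thus
$\varphi$ divides $\varphi^*$. Their total degrees agree, so
$\varphi^*=c\varphi$, and $|c|=1$. After scaling $\varphi$, we may assume that
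$\varphi^*=\varphi$.

As a function of $z$, the polynomial $\varphi$ lies in $\spn\{\ell,m\}$. By
symmetry, as a function of $u$ it lies in $\spn\{\bar\ell,\bar m\}$, where the
bar conjugates coefficients. Hence
\[
\varphi(u,z)=\begin{bmatrix}\bar\ell(u)&\bar m(u)\end{bmatrix}
\begin{bmatrix}c_{11}&c_{12}\\ \bar c_{12}&c_{22}\end{bmatrix}
\begin{bmatrix}\ell(z)\\ m(z)\end{bmatrix}
\]
with a nonzero Hermitian matrix in the middle.

\emph{Step 3: the matrix $X$.} Put $H=E\ell(L)$ and
\[
\Phi=c_{11}I+c_{12}X+\bar c_{12}X^*+c_{22}X^*X .
\]
By \eqref{eq:Elm}, the matrix $\varphi[W]-H^*\Phi H$ has rank at most $2t$, and
$H$ has full row rank. So $\rank\Phi\le t':=\tau+2t<n$.

If $c_{22}=0$, then $c_{12}\ne0$. The matrix
$Y=\mathrm i\,(c_{12}X+\tfrac12c_{11}I)$ satisfies $Y-Y^*=\mathrm i\Phi$. So it
differs from its Hermitian part by rank at most $t'$.

If $c_{22}\ne0$, put $Y=X+(\bar c_{12}/c_{22})I$. Then
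$Y^*Y-\mu I=\Phi/c_{22}$ for a real $\mu$. As $t'<n$, we have $\mu\ge0$, and all
but at most $t'$ singular values of $Y$ equal $\sqrt\mu$. By the singular value
decomposition, $Y$ differs from $\sqrt\mu$ times a unitary matrix by rank at
most $t'$. (Sharper forms of these two observations are in \cite{dprv}.)

In both cases, $X$ is an affine function of a Hermitian or unitary matrix plus a
matrix of rank at most $t'$. Substituting this in \eqref{eq:dec} gives
$\rho\le2t+2t'=6t+12\kappa h$.
\end{proof}

We now obtain the main theorem.

\begin{thm}\label{thm:main}
Let $A,B\in\C^{n\times n}$ and $k\ge1$, and suppose that some start is
$k$-regular. Then
\[
\frac{\min\{k,\ \rho+1,\ \sqrt n\}}{1300\,\kappa^2}\ \le\ s_k(A,B)\ \le\
\min\{k+1,\ 2\rho+4\}.
\]
The number of vectors on the right suffices for every $k$-regular start. If $A$
and $B$ are real and $L$ has $2n$ distinct eigenvalues, the lower bound also
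holds when only real starts are considered.
\end{thm}

\begin{proof}
Storing all basis vectors takes $k+1$ vectors, and Theorem~\ref{thm:upper} gives
the other upper bound. Let $s=s_k(A,B)$. If $k<300\kappa s$ or
$n<300^2\kappa^3s^2$, the lower bound holds. Otherwise, note from \eqref{eq:et}
that $t\le69\kappa s$ and $h=t+4s\le73\kappa s$. Hence $4h+7\le k$ and
$15\kappa h^2<n$. Lemma~\ref{lem:X} gives
$\rho\le414\kappa s+876\kappa^2s$, so $\rho+1\le1300\kappa^2s$.
\end{proof}

In particular, consider a sequence of such problems with $\kappa$ bounded and
$k\to\infty$. Then $n\to\infty$ as well, and $s_k$ stays bounded if and only if
$\rho$ does.

The one-vector starts form a null set, so the lower bound does not apply to them
directly. Example~\ref{eg:parabola} shows that they can be exceptional. The next
result shows that such exceptions do not survive rank-one perturbations.

\begin{cor}\label{cor:one}
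Let the one-vector start $(r,Ar)$ be $k$-regular, and let $s+1<s_k(A,B)$. Then
there are $r'$ arbitrarily close to $r$, and an arbitrarily small matrix
$\triangle A$ of rank at most one, with the following property. For the pair
$(A+\triangle A,B)$, the one-vector start with vector $r'$ is $k$-regular and
has no $s$-vector recurrence of length $k$.
\end{cor}

\begin{proof}
Arbitrarily close to $(r,Ar)$, there is a $k$-regular start $(r_{-1},r_0)$ that
has no $(s+1)$-vector recurrence for $(A,B)$. Let $p^*$ be the first row of the
pseudoinverse of $[r_{-1},r_0,\dots,r_{k-1}]$. It stays bounded near $(r,Ar)$.
Put $r'=r_{-1}$, $d=r_0-Ar_{-1}$ and $\triangle A=dp^*$. Then
$(A+\triangle A)r'=r_0$, and $\triangle A\,r_j=0$ for $0\le j<k$. So the
one-vector start of the perturbed pair generates the same vectors
$r_{-1},\dots,r_{k-1}$. If it had an $s$-vector recurrence with spaces $\cX_j$,
then the spaces $\cX_j+\spn\{d\}$ would give an $(s+1)$-vector recurrence for
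$(A,B)$.
\end{proof}

\section{Examples}

The examples are analytic; we report no floating-point experiments. Consider
\[
M\ddot x+D\dot x+Kx=fu
\]
with real symmetric $M$, $D$ and $K$. Let $\lambda_0$ be a real expansion point
at which $\tilde K=\lambda_0^2M+\lambda_0D+K$ is positive definite. Moment
matching uses
\[
A=-\tilde K^{-1}(2\lambda_0M+D),\qquad B=-\tilde K^{-1}M,\qquad
r=\tilde K^{-1}f ;
\]
see \cite{lsb}. One evaluation of $Ax+By$ is one solve with $\tilde K$. Both $A$
and $B$ are self-adjoint in the energy inner product $y^*\tilde Kx$. In that
inner product, Lemma~\ref{lem:herm} gives
\[
\rho=\min_{(c_1,c_2,c_3)\in\mathbb R^3\setminus\{0\}}\rank(c_1M+c_2D+c_3K),
\]
which does not depend on $\lambda_0$.

\begin{eg}
Let $D=\alpha M+\beta K+D_0$, where $D_0$ has rank $p$, as for $p$ discrete
dampers. Then $\rho\le p$, and Algorithm~1 needs at most $2p+4$ recurrence
vectors up to the first deflation. The two test problems of \cite{lsb,ravi} have
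this form. The butterfly gyroscope is proportionally damped, which gives four
vectors. The shaft has one damper, which gives six.
\end{eg}

\begin{eg}\label{eg:parabola}
Simultaneous diagonalization, that is, modal damping, is not enough. Let
$n\ge3$, $A=\operatorname{diag}(1,\dots,n)$ and $B=A^2$. The eigenvalues
$j(1\pm\sqrt5)/2$ of $L$ are distinct, and $\rho=n-2$ by Lemma~\ref{lem:herm}.
For the one-vector start with $r=(1,\dots,1)^T$, each $r_{j-1}$ is a positive
multiple of $A^jr$. So this start is $k$-regular for $k<n$, and the Lanczos
method for $A$ is a two-vector recurrence for it. Nevertheless, for
$k\le\sqrt n$, almost every real start needs at least $k/1300$ vectors by
Theorem~\ref{thm:main}. For large $k$, Corollary~\ref{cor:one} shows that an
arbitrarily small change of $r$, with an arbitrarily small rank-one change of
$A$, also destroys the short recurrence for the one-vector start.
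\end{eg}

\section{Conclusion}

We have determined the memory needed to generate an orthonormal basis of a
second-order Krylov subspace, with one evaluation of $Ax+By$ per step and
without deflation. For general starts, bounded eigenvalue multiplicities and
$n\ge k^2$, it is of order $\min\{k,\rho+1\}$. When $\rho$ is small, Algorithm~1
attains this order, whereas recurrences that stay in the Krylov subspace of the
linearization need memory proportional to $k$. We have not analysed Algorithm~1
in finite precision. We also do not know whether the term $\sqrt n$ in
\eqref{eq:main} is needed, or what the classification becomes with several
evaluations per step or for matrix polynomials of higher degree.

\end{document}
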